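# THE PRICE OF SYMMETRY IN LEARNING WITH DATA DEPENDENT SPACES AND ℓ¹-REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-square regression with an ℓ¹-regularizer over the kernel sections at the sample points can be run with a nonsymmetric kernel. We ask whether this freedom is ever needed: can the problems that are regular for a given kernel be learned equally fast with some symmetric kernel? In general they cannot. For kernels satisfying a Lipschitz condition on a cube, we find the exact worst-case learning exponents available to arbitrary, symmetric, and positive semi-definite substitutes. The first exponent exceeds 1/2 in every dimension, while the other two tend to zero as the dimension grows. For Lipschitz order one and marginal distributions whose mass on balls is at least proportional to volume, symmetry costs nothing in the exponent exactly when the dimension is at most three.

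*Key words and phrases:* Learning theory, Nonsymmetric kernel, Symmetrization, ℓ¹-regularizer, Lower bounds.

## 1. Introduction

Let $X=[0,1]^n$ carry the maximum metric $d$, and let $\rho$ be a probability measure on $X\times[-2,2]$ with marginal distribution $\rho_X$. We wish to recover the regression function $f_\rho(x)=\mathbb E(y\mid x)$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

By a *kernel* we mean a bounded Borel function $S$ on $X\times X$, and we write $S_u=S(\cdot,u)$. For $\lambda>0$ consider the algorithm

$$
f^S_{\mathbf z,\lambda}=\sum_{i=1}^m\hat\alpha_iS_{x_i},\qquad
\hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^m\alpha_iS(x_j,x_i)-y_j\Big)^2+\lambda\|\alpha\|_1\Big\}.\tag{1.1}
$$

Wu and Zhou [16] studied it for symmetric kernels, and Xiao and Zhou [17] removed the symmetry. Faster rates were obtained later, for example in [12, 6, 14]. These are upper bounds for a given kernel. They leave open whether a nonsymmetric kernel achieves anything that a well chosen symmetric one does not.

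To pose this question, we fix a kernel $K$ and the regression problems that are regular for it in the sense of [17]. We then allow (1.1) to be run with another kernel $S$.

**Definition 1.** For $0<\beta\le1$, let $\mathcal K_\beta$ be the set of kernels $K$ with $|K|\le1$ and
$$|K(x,t)-K(x',t')|\le d(x,x')^\beta+d(t,t')^\beta\qquad\forall x,x',t,t'\in X.$$

**Definition 2.** For $K\in\mathcal K_\beta$ and $\tau\ge n$, let $\mathcal M_\tau(K)$ consist of the measures $\rho$ that satisfy condition $L_\tau$,
$$\rho_X(B(x,r))\ge C_\tau r^\tau\qquad\forall x\in X,\ 0<r\le1,$$
and whose regression function has the form
$$f_\rho=L_Kg:=\int_XK_t\,g(t)\,d\rho_X(t),\qquad\|g\|_\rho\le1.$$
Here $C_\tau>0$ is fixed, with $C_\tau\le1/4$ if $\tau=n$ and $C_\tau\le2^{-\tau-2}(1-2^{n-\tau})$ if $\tau>n$.

By polar decomposition, $L_K$ and $|L_K|=(L_KL_K^T)^{1/2}$ map the unit ball onto the same set. Our condition on $f_\rho$ is therefore the regularity condition of [17] with $s=1$.

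**Example 1.** The symmetric part of $K$ can vanish, so it is a poor substitute. A better one is the continuous symmetric kernel
$$S(x,u)=\tfrac12\big\{K(x,u)w(u)+K(u,x)w(x)\big\},\qquad w(x)=\cos(\pi lx^{(1)}),\tag{1.2}$$
where $l\in\mathbb N$ and $x^{(1)}$ is the first coordinate of $x$. If $u,u'$ are close and $w(u),w(u')$ have opposite signs, the transposed kernel almost cancels in $S_u-S_{u'}$, while $K_u$ survives.

The answer to our question involves three exponents:
$$
\Theta_{\rm all}=\frac{n+2\beta}{2n+2\beta},\qquad
\Theta_{\rm sym}=\min\Big\{\Theta_{\rm all},\ \frac{2\beta}{\min\{\tau,n+2\beta\}}\Big\},\qquad
\Theta_{\rm psd}=\frac{2\beta}{n+2\beta}.
$$
They satisfy $\Theta_{\rm psd}\le\Theta_{\rm sym}\le\Theta_{\rm all}$ and $\Theta_{\rm psd}<\Theta_{\rm all}$. Below, $c$ and $C$ denote positive constants depending only on $n,\beta,\tau,C_\tau$.

**Theorem 1.** *Let $K\in\mathcal K_\beta$, $0<\delta<1$ and $m\ge C/\delta$. In each of the following cases there are $S$ and $\lambda$, independent of $\rho$ and $\mathbf z$, such that for every $\rho\in\mathcal M_\tau(K)$, with confidence $1-\delta$,*
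$$\|f^S_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\delta^{-1}(\log m)^2\,m^{-\Theta}.$$

(a) *$S=K$ and $\Theta=\Theta_{\rm all}$.*

(b) *$S$ is symmetric and $\Theta=\Theta_{\rm sym}$.*

(c) *$S$ is positive semi-definite and $\Theta=\Theta_{\rm psd}$.*

Our main result is that none of these exponents can be improved.

**Theorem 2.** *There is a kernel $K\in\mathcal K_\beta$ such that the following holds for every $\tau\ge n$ and every $m\ge m_0(n,\beta,\tau)$. Let $S$ be any kernel. Let $\lambda$ and the minimizer in (1.1) be any measurable functions of $\mathbf z$, with $\inf_{\mathbf z}\lambda(\mathbf z)>0$. Then for some $\rho\in\mathcal M_\tau(K)$, with probability at least $1/2$,*
$$\|f^S_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge(\log m)^{-8}\,m^{-\Theta}.$$
*Here $\Theta=\Theta_{\rm all}$ in general, $\Theta=\Theta_{\rm sym}$ if $S$ is symmetric, and $\Theta=\Theta_{\rm psd}$ if $S$ is positive semi-definite.*

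Both theorems are proved in Section 8. The competitor $S$ needs no smoothness and may be designed with full knowledge of $K$ and $m$. Taking $\beta=1$ and $\tau=n$ gives a threshold in the dimension.

**Corollary 1.** *Let $\beta=1$ and $\tau=n$. The best exponent that can be guaranteed for every $K\in\mathcal K_1$ is $\frac{n+2}{2n+2}$ with arbitrary kernels and $\frac2{n+2}$ with positive semi-definite kernels. With symmetric kernels it is*
$$\Theta_{\rm sym}=\begin{cases}\dfrac{n+2}{2n+2},&\text{if }n\le3,\\[2mm]\dfrac2n,&\text{if }n\ge4.\end{cases}$$

In dimension four, for instance, the three rates are $m^{-3/5}$, $m^{-1/2}$ and $m^{-1/3}$, in decreasing order of generality.

**Remark 1.** The closest earlier separation we know is due to Balcan, Blum and Srebro [2]. They showed that, for classification, ℓ¹ combinations of a similarity function are more powerful than large-margin kernel classifiers. Their lower bound concerns the Hilbert space margin. It does not bound the error of (1.1), and it does not apply to indefinite symmetric kernels. He et al. [8] gave experimental evidence that particular symmetrizations lose information. We know of no earlier lower bound separating nonsymmetric kernels from all symmetric ones in (1.1). The exponent $\Theta_{\rm all}$ serves as a benchmark and comes from standard tools, so we claim no novelty for it.

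**Remark 2.** In Theorem 2 the kernel $S$ is fixed before $\rho$ is chosen. Randomized kernels and kernels built from the sample are not covered. In Theorem 1(b) we use (1.2) when $\tau<n+2\beta$. For larger $\tau$, and in (c), we use a piecewise constant kernel.

## 2. Error Decomposition

We identify a function with its vector of values at $x_1,\dots,x_m$ when convenient, and put $\langle a,b\rangle_m=\frac1m\sum_ia_ib_i$, with norm $\|\cdot\|_m$. Write
$$\hat f=f^S_{\mathbf z,\lambda},\qquad\Omega=\|\hat\alpha\|_1,\qquad\xi_i=y_i-f_\rho(x_i).$$
The optimality conditions for (1.1) are
$$|2\langle y-\hat f,S_{x_i}\rangle_m|\le\lambda\ \text{ for all }i,\qquad 2\langle y-\hat f,S_{x_i}\rangle_m=\lambda\operatorname{sgn}\hat\alpha_i\ \text{ if }\hat\alpha_i\ne0.\tag{2.1}$$

In Sections 2–4, $S$ is either $K$ or the kernel (1.2). In the first case set $w=0$. Let $B$ be the closed absolutely convex hull in $C(X)$ of
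$$\mathcal D=\{K(\cdot,u),\ w(\cdot)K(u,\cdot):u\in X\}.$$
Then $B$ contains $f_\rho$ and every $S_u$, and its members are bounded by 1.

As in [16, 17], we separate the error caused by the data dependent space from the sample error. Let $W\subset\mathbb R^m$ be a subspace depending only on the inputs, to be chosen in Section 4, and let $P_W$ be the orthogonal projection onto it.

**Definition 3.** The *hypothesis error* of a function $f^*=\sum_i\alpha_i^*S_{x_i}$ is $\mathcal P=\|f^*-f_\rho\|_m^2$. The *sample errors* are
$$\eta_1=\|P_W\xi\|_m^2,\qquad\eta_2=\sup_{h\in B}\langle\xi,(I-P_W)h\rangle_m,\qquad\eta_3=\sup_{h\in B}\big\{\|h\|_\rho^2-3\|h\|_m^2\big\}.$$

These quantities are nonnegative, and
$$\langle\xi,h\rangle_m\le\sqrt{\eta_1}\,\|h\|_m+R\eta_2\qquad\forall h\in RB.\tag{2.2}$$

**Lemma 1.** *If $\|\alpha^*\|_1\le4$ and $\mathcal P,\eta_1,\eta_2,\eta_3\le\lambda/4$, then $\|\hat f-f_\rho\|_\rho^2\le109\lambda$.*

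*Proof.* Put $e=\|\hat f-f_\rho\|_m$. Comparing $\hat\alpha$ with $\alpha^*$ in (1.1) and using (2.2), we get
$$
\begin{aligned}
e^2+\lambda\Omega&\le\mathcal P+4\lambda+2\sqrt{\eta_1}\,(e+\sqrt{\mathcal P})+2\eta_2(\Omega+4)\\
&\le\tfrac12(e^2+\lambda\Omega)+2\mathcal P+3\eta_1+6\lambda.
\end{aligned}
$$
Thus $e^2+\lambda\Omega\le15\lambda$. It follows that $\hat f-f_\rho\in16B$, so $\|\hat f-f_\rho\|_\rho^2\le3e^2+256\eta_3\le109\lambda$. ∎

## 3. Estimating the Hypothesis Error

For $S=K$ the usual Monte Carlo approximation of $L_Kg$ is enough.

**Lemma 2.** *Let $|S|\le1$, $g\in L^2_{\rho_X}$ and $\alpha_i^*=g(x_i)/m$. Then*
$$\mathbb E\|f^*-L_Sg\|_m^2\le\frac{4\|g\|_\rho^2}{m},\qquad\operatorname{Prob}\big\{\|\alpha^*\|_1>\|g\|_{L^1_{\rho_X}}+1\big\}\le\frac{\|g\|_\rho^2}{m}.$$

*Proof.* The value of $f^*-L_Sg$ at $x_1$ is the average of the $m$ terms $g(x_i)S(x_1,x_i)-L_Sg(x_1)$. Given $x_1$, those with $i\ge2$ are independent and centered, with variance at most $\|g\|_\rho^2$. The first term has second moment at most $4\|g\|_\rho^2$. The expected square is therefore at most $(m+3)\|g\|_\rho^2/m^2$, and the same holds at each $x_j$. The second bound is Chebyshev's inequality. ∎

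For the symmetric kernel we need pairs of nearby sample points. Condition $L_\tau$ supplies them, by the covering argument of [16, 17].

**Lemma 3.** *Let $m\ge C$, and let $S$ be given by (1.2) with $l=\big\lfloor\frac16\big(\frac{C_\tau m}{2\log m}\big)^{1/\tau}\big\rfloor$. With confidence $1-1/m$ there is $\alpha^*$ with*
$$\|\alpha^*\|_1\le4,\qquad\mathcal P\le C\Big(\frac{\log m}{m}\Big)^{2\beta/\tau}.$$

*Proof.* Partition $X$ into $l^n$ equal cubes $Q$, and each of these into $3^n$ equal small cubes. The interior of a small cube has mass at least $C_\tau(6l)^{-\tau}\ge2\log m/m$. Hence there are at most $m$ small cubes, and with confidence $1-1/m$ each contains a sample point.

On this event every $Q$ contains sample points $u,u'$ with $w(u)\ge\frac12$ and $w(u')\le-\frac12$. We have
$$2(S_u-S_{u'})(x)=K(x,u)w(u)-K(x,u')w(u')+\{K(u,x)-K(u',x)\}w(x).$$
So $\phi_Q=2(S_u-S_{u'})/(w(u)-w(u'))$ satisfies $\|\phi_Q-K_t\|_\infty\le3l^{-\beta}$ for every $t\in Q$, and its coefficients have ℓ¹ norm at most 4. The function $f^*=\sum_Q\phi_Q\int_Qg\,d\rho_X$ then has $\|\alpha^*\|_1\le4$ and $\|f^*-f_\rho\|_\infty\le3l^{-\beta}$. ∎

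## 4. Estimating the Sample Error

Projecting the noise onto a few columns is a device from [5]. The treatment of $\eta_3$ follows the offset symmetrization of [9]. We also use the following contraction inequality [10]. If $\epsilon_i$ are independent random signs and $|a_i(h)-a_i(h')|\le|b_i(h)-b_i(h')|$ for all $i,h,h'$, then for any bounded function $F$,
$$\mathbb E\sup_h\Big\{F(h)+\sum_i\epsilon_ia_i(h)\Big\}\le\mathbb E\sup_h\Big\{F(h)+\sum_i\epsilon_ib_i(h)\Big\}.$$

**Lemma 4.** *The subspace $W$ can be chosen so that $\mathbb E(\eta_1+\eta_2+\eta_3)\le Cm^{-\Theta_{\rm all}}\log m$.*

*Proof.* Let $k=\lceil m^{1/(2n+2\beta)}\rceil$ and divide $X$ into $k^n$ equal cubes. Let $W$ be spanned by the members of $\mathcal D$ for which $u$ is the center of one of these cubes. Then $\dim W\le2k^n$, and $\|(I-P_W)\phi\|_m\le k^{-\beta}$ for all $\phi\in\mathcal D$.

Given the inputs, the $\xi_i$ are independent, centered and bounded by 3. Hence $\mathbb E\eta_1\le18k^n/m$. By Hoeffding's lemma, $\langle\xi,(I-P_W)\phi\rangle_m$ is sub-Gaussian with variance proxy $9k^{-2\beta}/m$ for each $\phi\in\mathcal D$. The set $\mathcal D$ has a $1/m$-net in $C(X)$ with at most $2\lceil m^{1/\beta}\rceil^n$ elements. Consequently
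$$\mathbb E\eta_2\le Ck^{-\beta}\sqrt{\frac{\log m}m}+\frac3m.$$
Both bounds are at most $Cm^{-\Theta_{\rm all}}\log m$. They also hold for the quantities $\eta_1',\eta_2'$ obtained by replacing $\xi$ with random signs $\epsilon$.

Let $\{x_i'\}$ be an independent copy of the inputs. By Jensen's inequality and random exchange of $x_i$ with $x_i'$,
$$
\begin{aligned}
\mathbb E\eta_3&\le\mathbb E\sup_{h\in B}\frac1m\sum_i\Big\{2\big(h(x_i')^2-h(x_i)^2\big)-h(x_i')^2-h(x_i)^2\Big\}\\
&\le2\,\mathbb E\sup_{h\in B}\big\{\langle\epsilon,2h^2\rangle_m-\|h\|_m^2\big\}.
\end{aligned}
$$
Since $|h|\le1$, contraction lets us replace $2h^2$ by $4h$. Then (2.2) gives $\mathbb E\eta_3\le8\,\mathbb E(\eta_1'+\eta_2')$. ∎

## 5. Constructing the Nonsymmetric Kernel

The kernel of Theorem 2 is built from sign matrices that no symmetric matrix can imitate, even after rescaling and sparse corrections on blocks.

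Let $q\ge20$ be an integer and $N$ a multiple of $q^2$. Put
$$k=N/q,\qquad p=N/q^2.$$
Partition a set $G$ of $N$ points into $q$ *blocks* of size $k$, and let $A(x)$ be the block containing $x$. A *task* is a pair $(A,t)$, where $A$ is a block and $t\in G\setminus A$.

**Definition 4.** A *symmetric representation* of $\sigma\in\{-1,1\}^{G\times G}$ consists of a real symmetric matrix $S$ on $G$, a list of $2k$ functions on each block, and a set $\mathcal T$ of tasks, with the following properties.

(i) At least $N^2/10$ unordered pairs $\{x,t\}$ have both $(A(x),t)\in\mathcal T$ and $(A(t),x)\in\mathcal T$.

(ii) For every $(A,t)\in\mathcal T$, some linear combination of $S(\cdot,t)$ and at most $4p$ members of the list of $A$ has sign $\sigma(x,t)$ at all but at most $p$ points $x\in A$.

We count sign patterns, as was done for low-rank and halfspace representations in [1, 4]. The tool is Warren's theorem [15], in the form allowing zero signs [11]: if $M\ge P$, then $M$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDM/P)^P$ sign patterns in $\{-1,0,1\}^M$. The matrix $S$ has too many entries for a direct count, so we first eliminate them using symmetry.

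**Lemma 5.** *There is a power of two $q\ge20$ such that, for every multiple $N$ of $q^2$, some sign matrix has no symmetric representation.*

*Proof.* The *discrete data* of a representation are $\mathcal T$ and, for each task in $\mathcal T$, a set of $4p$ list positions and a set of $p$ exceptional points as in (ii). There are at most $qN$ tasks. The number of choices of discrete data is therefore at most
$$2^{qN}\Big[\binom{2k}{4p}\binom kp\Big]^{qN}\le2^{N^2/q}(eq)^{5N^2/q}.$$

Fix these data, and write the combination in (ii) as $c_{A,t}S(x,t)+b(x,t)$. Regard the values of the list functions, their coefficients, and the numbers $c_{A,t}$ as variables. There are at most
$$2kN+4pqN+qN\le7N^2/q$$
of them, and each $b(x,t)$ is a quadratic polynomial in them.

At least $N^2/10-N^2/q\ge N^2/20$ of the pairs in (i) involve no exceptional point of their two tasks. For such a pair put
$$c=c_{A(x),t},\quad c'=c_{A(t),x},\quad b=b(x,t),\quad b'=b(t,x),\quad s=S(x,t)=S(t,x).$$
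Then $\sigma(x,t)$ and $\sigma(t,x)$ are the signs of $F=cs+b$ and $F'=c's+b'$. Moreover,
$$c'F-cF'=c'b-cb'=:\Delta,$$
which does not involve $s$.

The signs of $c,c',b,b',\Delta$ exclude at least one of the four values of $(\sigma(x,t),\sigma(t,x))$. Indeed, if $c=0$ or $c'=0$, one coordinate is determined. Otherwise $\Delta\ge0$ excludes $(-\operatorname{sgn}c',\operatorname{sgn}c)$, and $\Delta<0$ excludes $(\operatorname{sgn}c',-\operatorname{sgn}c)$.

Over all pairs we have at most $3N^2$ polynomials of degree at most 3. By Warren's theorem they take at most $(28q)^{7N^2/q}$ sign patterns. Distinct pairs constrain disjoint entries of $\sigma$. So the proportion of sign matrices that have a symmetric representation is at most
$$\big[2(eq)^5(28q)^7\big]^{N^2/q}\,(3/4)^{N^2/20}.$$
This is less than 1 when $q$ is large enough. ∎

Fix this $q$. For each $j\ge1$ place two cubes of side $1/(4j^2)$ in $X$, so that all these cubes have disjoint interiors. This is possible because their sides sum to $\pi^2/12<1$. Divide each of the two cubes into $N_j=2^{jn}$ cubes of side $2r_j$, where $r_j=2^{-j-3}j^{-2}$, and call the two sets of centers $G_j$ and $G_j'$. Put
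$$\varepsilon_j=r_j^\beta/4,\qquad\varphi_a(x)=\big(1-d(x,a)/r_j\big)_+\quad\text{for }a\in G_j\cup G_j'.$$
Let $H_j$ be a Hadamard matrix indexed by $G_j$. Let $\sigma_j$ be a sign matrix indexed by $G_j'$, taken from Lemma 5 whenever $q^2$ divides $N_j$. Define
$$K(x,t)=\sum_{j\ge1}2\varepsilon_j\Big\{\sum_{a,b\in G_j}H_j(a,b)\varphi_a(x)\varphi_b(t)+\sum_{a,b\in G_j'}\sigma_j(a,b)\varphi_a(x)\varphi_b(t)\Big\}.\tag{5.1}$$

For fixed $t$ at most one $\varphi_b(t)$ is nonzero. Thus, for some $j$,
$$|K(x,t)-K(x',t)|\le2\varepsilon_j\min\{2,d(x,x')/r_j\}\le d(x,x')^\beta.$$
The same argument applies to the second variable, so $K\in\mathcal K_\beta$.

For $t\in G_j\cup G_j'$ put $f_t=K_t/2$. This function has supremum norm $\varepsilon_j$. On the grid containing $t$ it equals $\varepsilon_j$ times the corresponding matrix column.

We also need a background measure. Let $\mu_n$ be Lebesgue measure. For $\tau>n$, let $\mu_\tau$ give mass $(1-2^{n-\tau})2^{-i\tau}$ to the center of each dyadic cube of side $2^{-i}$, $i\ge0$.

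**Lemma 6.** *A sample of size $m$ from $\mu_\tau$ contains at most $Cm^{n/\tau}$ distinct points in expectation. Every marginal $\rho_X\ge\mu_\tau/4$ satisfies condition $L_\tau$. If moreover $\rho_X(\{t\})\ge1/4$ and $f_\rho=f_t$, then $\rho\in\mathcal M_\tau(K)$.*

*Proof.* The first two claims are clear for $\tau=n$. For $\tau>n$, the expectation is at most $\sum_i2^{in}\min\{1,m2^{-i\tau}\}\le Cm^{n/\tau}$. Each ball of radius $r$ contains a dyadic center of the level $i$ with $r/2<2^{-i}\le r$, which gives $L_\tau$. Finally, $f_t=L_Kg$ for $g=\mathbf 1_{\{t\}}/(2\rho_X(\{t\}))$, and $\|g\|_\rho^2=1/(4\rho_X(\{t\}))\le1$. ∎

Each lower bound uses one level of (5.1). Given $\gamma\ge n$, *the level for $\gamma$* is the least $j$ with $N_j\ge m^{n/\gamma}\log m$. Dropping the index $j$, we have for large $m$
$$m^{n/\gamma}\log m\le N\le2^nm^{n/\gamma}\log m,\qquad c\,m^{-2\beta/\gamma}(\log m)^{-6}\le\varepsilon^2\le m^{-2\beta/\gamma}.\tag{5.2}$$
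In particular,
$$m\varepsilon^2=o(N)\qquad\text{if }\gamma\le n+2\beta.\tag{5.3}$$

In the next two sections, $K$ is the kernel (5.1), $\lambda$ is chosen as in Theorem 2, and $\nu_A$ is the uniform distribution on a finite set $A$. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in $S$ and in the choice of $\lambda$.

## 6. Estimating the Error of Symmetric Kernels from Below

We first show that an accurate output of (1.1) is sparse, whatever the kernel. By Ball's theorem [3], a central section of codimension $p$ of a unit cube has volume at most $2^{p/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. So if $\xi$ is uniform on $[-1,1]^m$ and $V$ is a subspace of dimension $p$, then $P_V\xi$ has density at most 1 with respect to Euclidean measure on $V$. A Euclidean ball of radius $r$ in $V$ has volume at most $(2\pi er^2/p)^{p/2}$. Hence
$$\operatorname{Prob}\{\|P_V\xi\|_m\le\varepsilon\}\le(18m\varepsilon^2/p)^{p/2}.\tag{6.1}$$

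**Lemma 7.** *Fix a kernel $S$, a function $f$, a set $A$ of $k$ points, and inputs whose set $U=\{x_1,\dots,x_m\}$ satisfies $|U\setminus A|\le p$. Let $y_i=f(x_i)+\xi_i$ with $\xi$ uniform on $[-1,1]^m$. Outside an event of probability at most $18^k(18m\varepsilon^2/p)^{p/2}$, the following holds for all $\lambda>0$ and all minimizers in (1.1). If $|\hat f-f|<\varepsilon$ at all but at most $p$ points of $A$, then the vectors $S_{x_i}\in\mathbb R^m$ with $\hat\alpha_i\ne0$ span a space of dimension less than $4p$.*

*Proof.* Suppose the assertion fails, and let $E\subset A$ be the exceptional set, $|E|\le p$. By (2.1) there are a set $J\subset U$ of $4p$ points with linearly independent vectors $S_u$, and signs $s_u$, such that $y-\hat f$ lies in
$$W_1=\{v\in\mathbb R^m:\ s_u\langle v,S_u\rangle_m\text{ is the same for all }u\in J\}.$$
This subspace has codimension $4p-1$ and does not involve $\lambda$.

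Let $W_2$ be spanned by the indicators of the points of $E\cup(U\setminus A)$. Then $\dim W_2\le2p$, and $\hat f-f$ is within $\varepsilon$ of $W_2$ in the norm $\|\cdot\|_m$. Therefore $\xi=(y-\hat f)+(\hat f-f)$ is within $\varepsilon$ of $W_1+W_2$, a subspace of codimension at least $p$.

This subspace is determined by $(J,s,E)$, for which there are at most $3^{2k}2^k=18^k$ choices. For each choice apply (6.1) to a $p$-dimensional subspace of $(W_1+W_2)^\perp$, and sum. ∎

**Proposition 1.** *Take the level for $\gamma=\min\{\tau,n+2\beta\}$. For large $m$ and every symmetric kernel $S$, there is $\rho\in\mathcal M_\tau(K)$ such that $\|\hat f-f_\rho\|_\rho^2>\varepsilon^2/(3q)$ with probability at least $1/2$.*

*Proof.* We use the grid $G_j'$, its blocks, and its matrix $\sigma$. For a task $(A,t)$, let $\rho^{A,t}$ have marginal $\frac13(\mu_\tau+\nu_A+\delta_t)$ and output $y=f_t(x)+\xi$, where $\xi$ is independent of $x$ and uniform on $[-1,1]$. By Lemma 6, $\rho^{A,t}\in\mathcal M_\tau(K)$.

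Suppose that for every task the event
$$\|\hat f-f_t\|_{\rho^{A,t}}^2\le\varepsilon^2/(3q)\tag{6.2}$$
has probability at least $1/2$. We shall construct a symmetric representation of $\sigma$.

Each point of $A$ has mass at least $1/(3k)$. So (6.2) implies that $|\hat f-f_t|<\varepsilon$ at all but at most $p$ points of $A$. Wherever this inequality holds on $A$, we have $\operatorname{sgn}\hat f(x)=\sigma(x,t)$.

We couple the samples as follows. Independently for each block $A$, draw $m$ noise variables and $m$ points from $\frac13(\mu_\tau+\nu_A+\delta_*)$, where $*$ is a new symbol. Replacing $*$ by $t$ gives a sample for the task $(A,t)$. Let $U_A$ consist of $A$ and all drawn points other than $*$. This set does not depend on $t$.

By Lemma 6 and (5.2), $\mathbb E|U_A\setminus A|\le Cm^{n/\tau}=o(p)$. Thus with probability $1-o(1)$,
$$|U_A\setminus A|\le p-1.\tag{6.3}$$

For each task, outside a further event of probability $o(1)$, conditions (6.2) and (6.3) imply that
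$$\hat f|_A\text{ is a combination of }S_t|_A\text{ and at most }4p\text{ functions }S_u|_A\text{ with }u\in U_A.\tag{6.4}$$
If $\tau=n$, this is immediate, because $p\ge m$ for large $m$. If $\tau>n$, then $\gamma>n$, and every point of $A$ is sampled with probability at least $1-ke^{-m/(3k)}=1-o(1)$. Linear relations among sample vectors then hold on all of $A$, so (6.4) follows from Lemma 7. The exceptional probability in that lemma equals $(18^{2q+1}m\varepsilon^2/p)^{p/2}$, which is $o(1)$ by (5.3).

Let $\mathcal T$ be the random set of tasks for which (6.2)–(6.4) hold. Each task belongs to $\mathcal T$ with probability at least $1/2-o(1)$, and tasks with different blocks are independent. The expected number of pairs counted in Definition 4(i) is therefore at least
$$\frac{N(N-k)}2\Big(\frac14-o(1)\Big)\ge\frac{N^2}{10}.$$
Fix an outcome with at least this many pairs. For each block satisfying (6.3), take the list $\{S_u|_A:u\in U_A\}$, padded with zeros to length $2k$. For the other blocks take any list. Together with $\mathcal T$ and the restriction of $S$ to the grid, these lists form a symmetric representation of $\sigma$. This contradicts the choice of $\sigma$. ∎

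The proof uses (6.2) only to obtain closeness on most of $A$. Proposition 1 therefore remains true if $\hat f$ is truncated to $[-2,2]$ before its error is measured.

## 7. Estimating the Error of Positive Semi-definite Kernels from Below

Here the obstruction is spectral. A positive semi-definite kernel that represents all the Hadamard columns with small coefficients must have many large eigenvalues. The algorithm then fits the noise in the corresponding directions. Families of orthogonal targets also underlie the margin bound in [2].

**Proposition 2.** *Take the level for $\gamma=n+2\beta$. For large $m$ and every positive semi-definite kernel $S$, there is $\rho\in\mathcal M_\tau(K)$ such that $\|\hat f-f_\rho\|_\rho^2>\varepsilon^2/\log m$ with probability at least $1/2$.*

*Proof.* We use the grid $G=G_j$ and its Hadamard matrix $H$. Put $\omega=\sqrt{N/m}$, so that $\varepsilon=o(\omega)$ by (5.3). Let $\lambda_0=\inf_{\mathbf z}\lambda(\mathbf z)$.

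*Step 1: the choice of $\rho$.* Let $B_S$ be the closed absolutely convex hull of $\{S_u:u\in X\}$ in the reproducing kernel Hilbert space $(\mathcal H_S,\|\cdot\|_S)$. It is weakly compact, hence compact in the product topology of $\mathbb R^X$. The reproducing property gives
$$\|f\|_S^2\le R\sup_u|\langle f,S_u\rangle_S|=R\|f\|_\infty\qquad\forall f\in RB_S.\tag{7.1}$$

Call $R>0$ *sufficient* if every $f_b$, $b\in G$, is within uniform distance $\varepsilon/4$ of some member of $RB_S$. Small values of $R$ are not sufficient. By doubling, we find an insufficient $R$ such that either $2R$ is sufficient or $R\ge4/\lambda_0$.

For some $t\in G$, the compact convex sets $RB_S$ and $f_t+[-\varepsilon/4,\varepsilon/4]^X$ are disjoint. They are strictly separated by a continuous linear functional on $\mathbb R^X$, that is, by a finitely supported signed measure. Normalize it to have total variation 1, and let $\mu'$ be its absolute value. Then $\|f-f_t\|_{L^1_{\mu'}}>\varepsilon/4$ for all $f\in RB_S$. Define $\rho$ by
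$$\rho_X=\tfrac14(\mu_\tau+\nu_G+\delta_t+\mu'),\qquad y=f_t(x)+\xi,$$
where $\xi$ is a random sign if $x\in G$ and $\xi=0$ otherwise. By Lemma 6, $\rho\in\mathcal M_\tau(K)$.

We must bound the probability of the event
$$\|\hat f-f_t\|_\rho^2\le\varepsilon^2/\log m.\tag{7.2}$$
Every $f\in RB_S$ has $\|f-f_t\|_\rho>\varepsilon/8$. For large $m$, (7.2) thus forces $\Omega>R$. Comparison with $\alpha=0$ in (1.1) gives $\Omega\le4/\lambda_0$. So (7.2) is impossible unless $2R$ is sufficient, which we now assume. By (7.1) there are functions $\tilde f_b$ with
$$\|\tilde f_b-f_b\|_\infty\le\varepsilon/4,\qquad\|\tilde f_b\|_S^2\le\tfrac52R\varepsilon\qquad(b\in G).$$

*Step 2: the noise in the large eigenspaces.* Let $\mathbf S=\big(S(x_i,x_{i'})/m\big)_{i,i'}$, and let $P$ be its spectral projection for the eigenvalues exceeding $\Lambda=\varepsilon/(160R)$. The matrix $\mathbf S$ is the product of the sampling operator $\mathcal H_S\to(\mathbb R^m,\|\cdot\|_m)$ with its adjoint. Hence
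$$\|(I-P)\tilde f_b\|_m\le\sqrt\Lambda\,\|\tilde f_b\|_S\le\varepsilon/8.$$

By Chernoff's bound, with probability at least $1-Ne^{-m/(32N)}=1-o(1)$, each point of $G$ is sampled at least $\lceil m/(8N)\rceil$ times. On this event select exactly that many indices for each point. Let $e_b$ be the unit vector, for $\|\cdot\|_m$, that is a positive multiple of $H(x_i,b)$ on the selected indices and vanishes elsewhere. The $e_b$ are orthonormal, and
$$\langle e_b,\tilde f_b\rangle_m\ge\frac{3\varepsilon}{4\sqrt8}\ge\frac\varepsilon4.$$
Thus $\langle Pe_b,\tilde f_b\rangle_m\ge\varepsilon/8$. Since $\|\tilde f_b\|_m\le5\varepsilon/4$, we get $\|Pe_b\|_m\ge1/10$. The $e_b$ are supported on indices with $x_i\in G$, so
$$T:=\sum_{i:\,x_i\in G}P_{ii}\ge\sum_{b\in G}\|Pe_b\|_m^2\ge\frac N{100}.$$
Given the inputs, $m\|P\xi\|_m^2=\xi^TP\xi$ has mean $T$ and variance at most $2T$. By Chebyshev's inequality, with probability $1-o(1)$,
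$$\|P\xi\|_m^2\ge\omega^2/200.\tag{7.3}$$

*Step 3: the contradiction.* For $a\in G$ put $\zeta_a=\frac1m\sum_{i:x_i=a}\xi_i$, so that $\mathbb E\zeta_a^2=\rho_X(\{a\})/m$. By Markov's inequality, with probability at least $7/9$,
$$\sum_{a\in G}\frac{\zeta_a^2}{\rho_X(\{a\})}\le9\omega^2,\qquad|\langle\xi,f_t\rangle_m|\le\frac{3\varepsilon}{\sqrt m}.\tag{7.4}$$
Suppose (7.2) and (7.4) both hold. The Schwarz inequality gives
$$\langle\xi,\hat f\rangle_m\le\frac{3\varepsilon}{\sqrt m}+3\omega\|\hat f-f_t\|_\rho=o(\varepsilon\omega).$$
By (2.1), $\lambda\Omega=2\langle y-\hat f,\hat f\rangle_m$. Using $\Omega>R$ and $2\langle f_t,\hat f\rangle_m\le\varepsilon^2+\|\hat f\|_m^2$, we obtain
$$\lambda R+\|\hat f\|_m^2\le\varepsilon^2+o(\varepsilon\omega)=o(\varepsilon\omega).$$
Again by (2.1), $\Lambda\|P(y-\hat f)\|_m\le\|\mathbf S(y-\hat f)\|_m\le\lambda/2$. Therefore
$$\|P\xi\|_m\le\frac{80\lambda R}{\varepsilon}+\|\hat f\|_m+\varepsilon=o(\omega).$$
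For large $m$ this is incompatible with (7.3). So (7.2) has probability at most $2/9+o(1)$. ∎

## 8. Deriving the Learning Rates

It remains to assemble these estimates and add two classical arguments.

*Proof of Theorem 1.* First take either $S=K$ with $\Theta=\Theta_{\rm all}$, or the kernel of Lemma 3 with $\Theta=\min\{\Theta_{\rm all},2\beta/\tau\}$. Let $\lambda=C\delta^{-1}(\log m)^2m^{-\Theta}$ with $C$ large. By Lemmas 2–4 and Markov's inequality, the assumptions of Lemma 1 hold with confidence $1-\delta$. This proves (a), and also (b) for $\tau<n+2\beta$.

For (c), partition $X$ into $l^n$ equal cubes $Q$, where $l=\lceil m^{1/(n+2\beta)}\rceil$. Take
$$S(x,u)=\sum_Q\mathbf 1_Q(x)\mathbf 1_Q(u),\qquad\lambda=m^{-2}.$$
Let $m_Q$ be the number of inputs in $Q$. Let $\bar f$ be the partitioning estimate [7], equal on $Q$ to the mean of the outputs there, or to 0 if $m_Q=0$. Problem (1.1) splits over the cubes and soft-thresholds each mean at $\lambda m/(2m_Q)$. Hence $\|\hat f-\bar f\|_\infty\le1/m$.

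We have $|f_\rho|\le1$ and $|f_\rho(x)-f_\rho(x')|\le d(x,x')^\beta$. Given the inputs, the mean square error of $\bar f$ at a point of $Q$ is thus at most $l^{-2\beta}+8/(m_Q+1)$. Since $\rho_X(Q)\,\mathbb E(m_Q+1)^{-1}\le1/m$,
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le l^{-2\beta}+8l^n/m\le Cm^{-\Theta_{\rm psd}}.$$
Markov's inequality gives (c). It also gives (b) for $\tau\ge n+2\beta$, where $\Theta_{\rm sym}=\Theta_{\rm psd}$. ∎

*Proof of Theorem 2.* Let $K$ be the kernel (5.1). We first prove the bound with $\Theta_{\rm all}$, for an arbitrary estimator.

Take the level for $\gamma=2n+2\beta$, with Hadamard grid $G$, and let $\rho_X=\frac12(\mu_\tau+\nu_G)$. For $v\in\{-1,1\}^G$ put
$$h_v=\varepsilon N^{-1/2}\sum_{a\in G}v_a\varphi_a.$$
Then $h_v=\sum_{b\in G}\theta_bK_b$, where $\theta=\frac12N^{-3/2}H^Tv$ satisfies $\sum_b\theta_b^2=1/(4N)$. So $h_v=L_Kg$ for the function $g$ equal to $\theta_b/\rho_X(\{b\})$ at $b\in G$ and zero elsewhere, and $\|g\|_\rho^2\le1/2$. Letting $y\in\{-2,2\}$ have conditional mean $h_v(x)$ gives a member of $\mathcal M_\tau(K)$.

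The Kullback–Leibler divergence between the laws of $\mathbf z$ for $v$ and $v'$ is at most $m\|h_v-h_{v'}\|_\infty^2\le4m\varepsilon^2/N$. This is $o(N)$ by (5.2). The Varshamov–Gilbert lemma [13] provides at least $2^{N/8}$ vectors $v$ with mutual Hamming distances at least $N/8$. For any two of them, $\|h_v-h_{v'}\|_\rho^2\ge\varepsilon^2/(4N)$.

Fano's inequality [13] states that a test among $M$ laws with pairwise divergences at most $D$ errs, under one of them, with probability at least $1-(D+\log2)/\log M$. Apply it to the test that selects the $h_v$ nearest to the estimator. For some $v$, with probability $1-o(1)$, the squared error is at least
$$\frac{\varepsilon^2}{16N}\ge c\,m^{-\Theta_{\rm all}}(\log m)^{-7}.$$

If $S$ is symmetric, Proposition 1 and (5.2) give in addition the lower bound
$$c\,m^{-2\beta/\min\{\tau,n+2\beta\}}(\log m)^{-6}.$$
The smaller of the two exponents is $\Theta_{\rm sym}$. If $S$ is positive semi-definite, Proposition 2 and (5.2) give $c\,m^{-\Theta_{\rm psd}}(\log m)^{-7}$. For large $m$, one more factor of $\log m$ absorbs the constants. ∎

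**Remark 3.** The loss for symmetric kernels comes from marginals that concentrate, which condition $L_\tau$ permits. Suppose instead that $\rho_X$ has a density $\psi$ bounded above and away from zero. Take $l=\lceil m^{1/\beta}\rceil$ in (1.2). Let $\bar g$ be the Lebesgue average of $g\psi$ on each of the $l^n$ cubes of side $1/l$, and set $g'=4w\bar g/\psi$.

On each cube, $w$, $w^2$ and $|w|$ have means $0$, $1/2$ and $2/\pi$. Freezing $K$ at the cube centers gives $\|L_Sg'-f_\rho\|_\infty\le5/m$. Also $\|g'\|_{L^1_{\rho_X}}\le8/\pi<3$ and $\|g'\|_\rho^2\le16\sup\psi/\inf\psi$. Lemmas 1, 2 and 4 then show that (1.2) attains $\Theta_{\rm all}$ for such marginals in every dimension, with constants depending on the bounds for $\psi$.

We have not determined the exponent for symmetric kernels when $K$ has different Lipschitz orders in its two variables, or when $f_\rho$ lies in the range of $|L_K|^s$ with $s\ne1$.
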